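\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rc}{\mathrm{c}}
\newcommand{\ro}{\mathrm{o}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{A short proof of moment matching for balancing with Runge-Kutta gramians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bertram and Faßbender showed that balancing a single-input single-output system with Runge-Kutta approximations of its gramians matches moments at points determined by the step sizes and the Butcher tableaus. Their theorem assumes positive quadrature weights, an observability condition, and that the product of the two gramian factors has full rank and is not truncated. We prove it by reading a factorization of the error directly off the stage equations. Finite, infinite, repeated and shared expansion points are covered by one identity, and neither Jordan forms nor Krylov subspaces are needed. A finite expansion point must not be an eigenvalue of the reduced state matrix. This condition is implicit in the original theorem, and we show that it is necessary for matching to the full order.
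\end{abstract}

\section{Introduction}\label{sec:intro}
Let $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times 1}$ and $C\in\mathbb{R}^{1\times n}$ define the stable system
\begin{equation}\label{eq:lti}
 \dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t).
\end{equation}
Matrices $V,W\in\mathbb{C}^{n\times r}$ with $W^\Hh V=I$ give a reduced system of order $r$ through
\begin{equation}\label{eq:proj}
 \hat A=W^\Hh AV,\qquad \hat B=W^\Hh B,\qquad \hat C=CV.
\end{equation}
The transfer functions of the two systems are
\[
 G(z)=C(zI-A)^{-1}B,\qquad \hat G(z)=\hat C(zI-\hat A)^{-1}\hat B.
\]
This note concerns the main result of Bertram and Faßbender \cite[Thm.~3.1]{BF20}, which locates points where $\hat G$ interpolates $G$ when $V$ and $W$ come from a Runge-Kutta approximation of the gramians. We give a short, self-contained proof.

\subsection{Balancing with approximate gramians}\label{sec:bal}
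The controllability gramian of \eqref{eq:lti} is $\int_0^\infty h(t)h(t)^\T\,\mathrm{d}t$, where $\dot h=Ah$ and $h(0)=B$. Replacing $(A,B)$ by $(A^\T,C^\T)$ gives the observability gramian. A quadrature rule turns these integrals into products $Z_\rc Z_\rc^\Hh$ and $Z_\ro Z_\ro^\Hh$, and $V$ and $W$ are then computed from a singular value decomposition of $Z_\ro^\Hh Z_\rc$. This is the idea of balanced POD \cite{Row05}. Opmeer \cite{Opm12} observed that it yields rational interpolation for particular integrators if all snapshots are retained. In \cite{BF20} the snapshots are the stages of general Runge-Kutta methods, whose coefficients may be complex.

\subsection{Moment matching}\label{sec:mm}
We say that \emph{$k$ moments are matched at $\sigma\in\mathbb{C}$} if $G(z)-\hat G(z)=O((z-\sigma)^k)$ as $z\to\sigma$. If both functions are analytic at $\sigma$, this means $G^{(i)}(\sigma)=\hat G^{(i)}(\sigma)$ for $i=0,\dots,k-1$. We say that \emph{$k$ moments are matched at $\infty$} if $CA^{i}B=\hat C\hat A^{i}\hat B$ for $i=0,\dots,k-1$.

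The usual way to establish moment matching is to find rational Krylov subspaces in the ranges of $V$ and $W$ and then to apply the interpolation theorem for such subspaces, see \cite{Gri97} and \cite[Thm.~3.2]{BG14}. The proof in \cite{BF20} takes this route. We need neither step.

At a finite point $\sigma$ the interpolation theorem carries the proviso that $\sigma I-\hat A$ is nonsingular, so that the formula for $\hat G(\sigma)$ is defined. The proviso is not written out in \cite[Thm.~3.1]{BF20}. We state it, because the theorem is false without it (Section~\ref{sec:examples}).

\subsection{Outline}
Section~\ref{sec:quad} recalls the quadrature and provides one elementary lemma. The theorem and its proof follow in Section~\ref{sec:main}, together with a separate result showing that the proviso cannot be weakened. Section~\ref{sec:connect} relates the argument to earlier work, and Section~\ref{sec:examples} contains two examples.

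\section{The Runge-Kutta quadrature}\label{sec:quad}
Throughout, $s$ is the number of stages, $N$ the number of steps and $r=Ns$. We write $\one_s$ for the column of $s$ ones and put $\one=\one_r$.

\subsection{The stage equations}
The data of the quadrature are a tableau $\Lambda\in\mathbb{C}^{s\times s}$, $\beta\in\mathbb{C}^s$, weights $\tilde\beta\in\mathbb{R}^s$ with positive entries, and step sizes $\omega_1,\dots,\omega_N>0$. Starting from $h_0=B$, one computes the stages $\mathcal{H}_j\in\mathbb{C}^{n\times s}$ from
\begin{equation}\label{eq:rk}
 \mathcal{H}_j=h_{j-1}\one_s^\T+\omega_jA\mathcal{H}_j\Lambda^\T,\qquad
 h_j=h_{j-1}+\omega_jA\mathcal{H}_j\beta,\qquad j=1,\dots,N.
\end{equation}
As in \cite{BF20}, these equations are assumed to be uniquely solvable, that is,
\begin{equation}\label{eq:solv}
 I-\mu A\ \text{ is nonsingular for every eigenvalue $\mu$ of }\omega_1\Lambda,\dots,\omega_N\Lambda.
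\end{equation}
The approximate gramian factor is
\[
 Z=H\diag(\omega_1\tilde\beta,\dots,\omega_N\tilde\beta)^{1/2},\qquad H=[\mathcal{H}_1,\dots,\mathcal{H}_N]\in\mathbb{C}^{n\times r}.
\]
Since the weights are positive, $Z$ and $H$ have the same range.

Inserting $h_{j-1}=B+\sum_{i<j}\omega_iA\mathcal{H}_i\beta$ into the first equation of \eqref{eq:rk} gives the $j$th block column of
\begin{equation}\label{eq:stack}
 H=B\one^\T+AHL,\qquad
 L=\begin{bmatrix}
 \omega_1\Lambda^\T&\omega_1\beta\one_s^\T&\cdots&\omega_1\beta\one_s^\T\\
 &\omega_2\Lambda^\T&\cdots&\omega_2\beta\one_s^\T\\
 &&\ddots&\vdots\\
 &&&\omega_N\Lambda^\T
 \end{bmatrix}.
\end{equation}
This stacked form is from \cite{BF20}, where the block triangular matrix $L$ is called $\hat\Lambda^\T$.

\subsection{A consequence of observability}
The pair $(L,\one^\T)$ is \emph{observable} if the rows $\one^\T,\one^\T L,\dots,\one^\T L^{r-1}$ are linearly independent. In that case there is a unique $v\in\mathbb{C}^r$ with
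\begin{equation}\label{eq:v}
 \one^\T L^iv=0\quad(0\le i\le r-2),\qquad \one^\T L^{r-1}v=1.
\end{equation}

\begin{lemma}\label{lem:v}
If $(L,\one^\T)$ is observable, the vector $v$ from \eqref{eq:v} satisfies
\[
 \one^\T(wI-L)^{-1}v=\frac{1}{\det(wI-L)}.
\]
\end{lemma}
\begin{proof}
For large $|w|$ the left side is $\sum_{i\ge0}\one^\T L^iv\,w^{-i-1}=w^{-r}+O(w^{-r-1})$. Its product with $\det(wI-L)$ therefore tends to $1$ as $w\to\infty$. By Cramer's rule this product is a polynomial, so it equals $1$.
\end{proof}

\section{Moments of the balanced system}\label{sec:main}
The reduced system of \cite[Alg.~2]{BF20} is built in three steps.
\begin{enumerate}
\item Apply the quadrature to $(A,B)$ with data $\Lambda_\rc,\beta_\rc,\tilde\beta_\rc$ and step sizes $\omega_j$. Denote the resulting matrices by $Z_\rc,H_\rc,L_\rc$.
\item Apply it to $(A^\T,C^\T)$ with data $\Lambda_\ro,\beta_\ro,\tilde\beta_\ro$ and step sizes $\tau_j$. Denote the resulting matrices by $Z_\ro,H_\ro,L_\ro$.
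\item Take a compact singular value decomposition $Z_\ro^\Hh Z_\rc=U\Sigma T^\Hh$ and use $V=Z_\rc T\Sigma^{-1/2}$, $W=Z_\ro U\Sigma^{-1/2}$ in \eqref{eq:proj}.
\end{enumerate}
The expansion points will be the reciprocals of the roots of
\begin{align*}
 p(w)&=\det(wI-L_\rc)=\prod_{j=1}^N\det(wI-\omega_j\Lambda_\rc),\\
 q(w)&=\det(wI-L_\ro^\Hh)=\prod_{j=1}^N\det(wI-\tau_j\overline{\Lambda_\ro}).
\end{align*}

\subsection{The interpolation theorem}
\begin{theorem}[Bertram and Faßbender]\label{thm:main}
Let both quadratures have positive weights and satisfy \eqref{eq:solv}. Let $(L_\rc,\one^\T)$ and $(L_\ro,\one^\T)$ be observable, and let $\rank Z_\ro^\Hh Z_\rc=Ns$. Let $\mu$ be a root of $pq$ of multiplicity $k$.
\begin{enumerate}
\item[(a)] If $\mu\neq0$ and $\mu^{-1}$ is not an eigenvalue of $\hat A$, then
\[
 \hat G^{(i)}(\mu^{-1})=G^{(i)}(\mu^{-1})\qquad\text{for } i=0,\dots,k-1.
\]
\item[(b)] If $\mu=0$, then $\hat C\hat A^i\hat B=CA^iB$ for $i=0,\dots,k-1$.
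\end{enumerate}
\end{theorem}

Here $k$ is the algebraic multiplicity of $\mu$ as an eigenvalue of $L_\rc$ plus that of $\overline\mu$ as an eigenvalue of $L_\ro$. So the theorem contains both families of interpolation conditions in \cite[Thm.~3.1]{BF20}, as well as the additional derivatives asserted there at shared points.

\begin{proof}
Step~3 gives $W^\Hh V=I$. By the rank assumption $U$ and $T$ are square, so $V$ has the same range as $H_\rc$, and $W$ has the same range as $H_\ro$. Define the rational matrix function
\[
 E(w)=(I-wA)^{-1}-V(I-w\hat A)^{-1}W^\Hh,
\]
so that $G(1/w)-\hat G(1/w)=w\,CE(w)B$. From $W^\Hh(I-wA)V=I-w\hat A$ we get $E(I-wA)V=0$ and $W^\Hh(I-wA)E=0$, and hence
\begin{equation}\label{eq:kill}
 E(I-wA)H_\rc=0,\qquad H_\ro^\Hh(I-wA)E=0.
\end{equation}

Equation \eqref{eq:stack} for step~1, and its conjugate transpose for step~2, can be written as
\begin{align*}
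 B\one^\T&=(I-wA)H_\rc+AH_\rc(wI-L_\rc),\\
 \one C&=H_\ro^\Hh(I-wA)+(wI-L_\ro^\Hh)H_\ro^\Hh A.
\end{align*}
Put $E$ between the second line and the first. By \eqref{eq:kill} only one of the four products remains:
\begin{equation}\label{eq:key}
 \one\,(CEB)\,\one^\T=(wI-L_\ro^\Hh)\,H_\ro^\Hh AEAH_\rc\,(wI-L_\rc).
\end{equation}
Lemma~\ref{lem:v}, conjugated and transposed in the case of $L_\ro$, provides vectors $v_\rc,v_\ro$ with
\[
 \one^\T(wI-L_\rc)^{-1}v_\rc=1/p(w),\qquad v_\ro^\Hh(wI-L_\ro^\Hh)^{-1}\one=1/q(w).
\]
Multiply \eqref{eq:key} by $v_\ro^\Hh(wI-L_\ro^\Hh)^{-1}$ on the left and by $(wI-L_\rc)^{-1}v_\rc$ on the right. With the constant vectors $b=AH_\rc v_\rc$ and $c=v_\ro^\Hh H_\ro^\Hh A$ the result is $CEB/(pq)=cEb$, that is,
\begin{equation}\label{eq:error}
 \boxed{\;G(1/w)-\hat G(1/w)=w\,p(w)\,q(w)\;cE(w)b.\;}
\end{equation}

The matrix $I-\mu A$ is nonsingular by \eqref{eq:solv}; for a root of $q$, take the conjugate transpose of $I-\overline\mu A^\T$. The matrix $I-\mu\hat A$ is nonsingular in both (a) and (b). Thus $E$ is analytic at $\mu$. In case (a), \eqref{eq:error} gives $G(z)-\hat G(z)=O((z^{-1}-\mu)^k)=O((z-\mu^{-1})^k)$ as $z\to\mu^{-1}$. In case (b) it shows that
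\[
 G(1/w)-\hat G(1/w)=\sum_{i\ge0}(CA^iB-\hat C\hat A^i\hat B)\,w^{i+1}
\]
is $O(w^{k+1})$ as $w\to0$. These are the two assertions.
\end{proof}

\subsection{On the hypotheses}\label{sec:hyp}
The proof is complete, and nothing in this subsection is needed for it.

Stability and minimality of \eqref{eq:lti} were not used. The observability assumptions follow from the others. Indeed, if $(L_\rc,\one^\T)$ is not observable, the Hautus test \cite{Kai80} gives $x\ne0$ with $L_\rc x=\mu x$ and $\one^\T x=0$. Then \eqref{eq:stack} yields $(I-\mu A)H_\rc x=0$, so $H_\rc x=0$ by \eqref{eq:solv}, against the rank assumption. The same applies to $L_\ro$.

The condition on $\hat A$ in (a) excludes exactly those points at which the conclusion fails, even if common factors in $\hat G$ are cancelled.

\begin{proposition}\label{prop:sharp}
Under the assumptions of Theorem~\ref{thm:main}, let $\mu\ne0$ be a root of $pq$ of multiplicity $k$. If $\lambda=\mu^{-1}$ is an eigenvalue of $\hat A$, then fewer than $k$ moments are matched at $\lambda$.
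\end{proposition}
\begin{proof}
Put $\hat b=W^\Hh b$ and $\hat c=cV$. Identity \eqref{eq:error} was derived without any condition on $\hat A$, and $(I-wA)^{-1}$ is analytic at $\mu$. So it suffices to show that $\hat c(I-w\hat A)^{-1}\hat b$ has a pole at $\mu$.

Let $y\neq0$ be a row with $y\hat A=\lambda y$. Write $H_\rc=VX$ with $X$ nonsingular and put $\xi=yX\ne0$. Then $y\hat b=\lambda\xi v_\rc$, and \eqref{eq:stack} gives $\xi=(y\hat B)\one^\T+\lambda\xi L_\rc$. By \eqref{eq:v},
\[
 \xi L_\rc^iv_\rc=\lambda\,\xi L_\rc^{i+1}v_\rc\qquad(0\le i\le r-2).
\]
If $y\hat b=0$, it follows that $\xi$ annihilates $v_\rc,L_\rc v_\rc,\dots,L_\rc^{r-1}v_\rc$. These vectors form a basis, because $[\one^\T L_\rc^{i+j}v_\rc]_{i,j=0}^{r-1}$ is antitriangular with ones on the antidiagonal. Hence $y\hat b\ne0$. The same argument for step~2, with $V$ and $W$ interchanged, shows that $\hat cx\neq0$ whenever $\hat Ax=\lambda x$ and $x\ne0$.

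Now $f(w)=(I-w\hat A)^{-1}\hat b$ has a pole at $\mu$, since $yf(w)=y\hat b/(1-w\lambda)$. As $(I-w\hat A)f(w)$ is constant, the leading Laurent coefficient $x$ of $f$ at $\mu$ satisfies $(I-\mu\hat A)x=0$. Therefore $\hat cx\ne0$, and $\hat cf$ has a pole at $\mu$.
\end{proof}

\section{Connection to other proofs}\label{sec:connect}

\subsection{Proofs through Krylov subspaces}
In \cite{BF20} the matrix $L$ is brought to Jordan form, and the transformation is normalized by polynomials in the Jordan blocks \cite[Lem.~2.1]{BF20}. The span of each block of columns is then identified by induction, separately for zero and nonzero eigenvalues \cite[Lem.~2.2]{BF20}. Finally the Krylov interpolation theorem is quoted, in its versions for finite points, for infinity and for two-sided projection. Above, all of this is replaced by Lemma~\ref{lem:v} and the product \eqref{eq:key}.

One can also regard \eqref{eq:stack} as a Sylvester equation and appeal to the correspondence between such equations and rational Krylov subspaces, due to Gallivan, Vandendorpe and Van Dooren \cite{GVV04}. Hund and Saak \cite[Sec.~4]{HS18} argue in this way for another time domain method. This moves the identification of the subspace into a citation and still relies on the interpolation theorem. Ionescu and Astolfi \cite[Prop.~3]{IA13} use the variable $w=1/z$ and an equation of the form \eqref{eq:stack} to treat Markov parameters. They take a Jordan block in place of $L$ and compute the solution column by column.

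\subsection{Error formulas}
The closest relatives of \eqref{eq:error} are the factorization of the error system that Wolf, Panzer and Lohmann \cite{WPL12} obtain from Sylvester equations, and the remainder formulas for rational Krylov projection of Lin \cite{Lin21} and of Massei and Robol \cite{MR25}. The existence of such a formula is therefore not new. Nor are the individual tools. Relations \eqref{eq:kill} express Petrov-Galerkin orthogonality and also underlie the projector proofs of interpolation, as in \cite{BG09}. The vector \eqref{eq:v} is familiar from Ackermann's formula and the observer canonical form, see \cite{Kai80}.

What this note adds is the derivation. The stage equations give \eqref{eq:key} directly, for singular and nondiagonalizable $L_\rc$ and $L_\ro$ alike, and moment matching follows without knowing which subspaces the stages span.

\section{Examples}\label{sec:examples}
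Take one step of size $\omega$ of the trapezoidal rule on both sides, so that
\[
 \Lambda=\begin{bmatrix}0&0\\ \frac12&\frac12\end{bmatrix},\qquad
 \beta=\tilde\beta=\begin{bmatrix}\frac12\\ \frac12\end{bmatrix},\qquad
 p(w)=q(w)=w\Bigl(w-\frac\omega2\Bigr).
\]
The rows $\one^\T=[1,1]$ and $\one^\T L=[0,\omega]$ are independent. If $Z_\ro^\Hh Z_\rc$ has rank two, the error \eqref{eq:error} contains the factor $w^3(w-\omega/2)^2$. Hence $CB$ and $CAB$ are matched, and so are $G(2/\omega)$ and $G'(2/\omega)$ provided that $2/\omega$ is not an eigenvalue of $\hat A$.

The second example shows that the situation of Proposition~\ref{prop:sharp} occurs. The system
\[
 A=\begin{bmatrix}-1&0\\0&-2\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad C=\begin{bmatrix}-2&3\end{bmatrix},\quad G(z)=\frac{z-1}{(z+1)(z+2)}
\]
is stable and minimal. Use one backward Euler step ($\Lambda=\beta=\tilde\beta=1$) on each side, with $\omega_1=\frac12$ and $\tau_1=1$. The expansion points are $2$ and $1$, and
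\[
 H_\rc=\begin{bmatrix}\frac23\\[2pt] \frac12\end{bmatrix},\quad H_\ro=\begin{bmatrix}-1\\1\end{bmatrix},\quad
 H_\ro^\Hh H_\rc=-\tfrac16,\quad H_\ro^\Hh AH_\rc=-\tfrac13,\quad H_\ro^\Hh B=0.
\]
All hypotheses written in \cite[Thm.~3.1]{BF20} hold. But $\hat A=2$ and $\hat B=0$, so $\hat G$ vanishes identically while $G(2)=\frac1{12}$. At the other expansion point Theorem~\ref{thm:main} applies, and indeed $G(1)=\hat G(1)=0$.

\section{Conclusion}
The moment matching theorem of Bertram and Faßbender follows from the identity \eqref{eq:error}, which needs only the stacked stage equations, Petrov-Galerkin orthogonality and Cramer's rule. Under their hypotheses, matching to the full order always holds at infinity, and it holds at a finite expansion point if and only if that point is not an eigenvalue of $\hat A$.

The argument uses that $V$ and $W$ span all the stages. It does not settle the question raised in \cite{BF20} of what happens when the singular value decomposition is truncated.

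\end{document}
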